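# Distributionally Robust Phase Configuration of RISs: One Bit of Distribution Shift Costs One Bit of Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reconfigurable intelligent surface (RIS) that switches among $M$ phase configurations is designed for one channel distribution and deployed under another. We determine how much rate it must lose relative to the best $M$ configurations for the deployment distribution. Let $D$ be the relative entropy of the shift, in nats. Up to a universal additive constant, the worst-case minimax loss is $2D+2\ln(1+D)$ for $M=1$, $D+\ln(1+D)$ for $M=2$, and $D+\ln(1+\min\{D,M\})$ for $M\ge3$. The upper bounds hold for every fading law and surface size, and one design attains them at all shifts and transmit powers simultaneously. For fixed $M\ge3$, such a design is obtained from any second-order stationary point of a regularized average of local objectives, without adversarial reweighting of the workers.

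## I. Introduction

A reconfigurable intelligent surface (RIS) gains power by adding many reflections coherently. The same mechanism creates deep nulls, so phases tuned to one environment can fail in another.

Ben Issaid, Samarakoon, Bennis and Poor [1] approach this problem through federated distributionally robust optimization (DRO). Each RIS scenario is a worker, and a shared classifier selects one of a few phase configurations, called classes. Building on [2], they train the classifier against adversarial worker weights and bound the average squared gradient of the weighted loss. Later work reduces the communication cost of federated DRO [3], [4]. These results leave open how much *rate* must be given up for robustness, and how the classes should be chosen.

Work on max–min and minimum-rate RIS design [5]–[7] considers a given set of users. So do the guarantees for semidefinite relaxation in multicasting, which lose factors of order $N$ at rank one [8] and $\sqrt N$ at rank two [9] for $N$ users. The complex plank theorem [10] and its extensions [11], [12] give each of $N$ users a $1/N$ share of its best gain on the Euclidean sphere. Such bounds depend on the number of channels and become vacuous for continuous fading laws.

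Portfolio theory suggests what the answer could be. The log-optimal portfolio is competitive with every other portfolio [13], and using the wrong distribution lowers its growth rate by at most the relative entropy [14]. The proofs use convexity: portfolios can be mixed, and their returns add. The gains of a few phase configurations do not form a convex set, and reflected fields can cancel.

The main contribution of this paper is a **tight law for the rate lost by an RIS under distribution shift**, for every number of classes. With one class the portfolio bound fails by a factor of two. Two classes restore its leading term, and three restore it up to an additive constant. For a federation, the loss of the worst worker is then controlled by the information that the channel carries about the worker's identity, however many workers and reflecting elements there are. To our knowledge, these are the first tight bounds of this kind.

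Several ideas in the proofs come from earlier work. Maximizing a logarithmic potential and exploiting subharmonicity follows [11], [12]. Nazarov [15] used a variational argument under a supremum-norm constraint. Our element weights are dominating measures of the Grothendieck–Pietsch type [16]. Second-order conditions for low-rank semidefinite programs are studied in [17]. The halving recursion for many classes is adapted from [18].

## II. System Model & Problem Formulation

### A. Channel Model

Let $\mathbb T^Q$ and $\mathbb D^Q$ be the sets of $\phi\in\mathbb C^Q$ with all $|\phi_q|=1$ and all $|\phi_q|\le1$, respectively, and let $\imath^2=-1$. A channel state is a nonzero matrix $A\in\mathbb C^{r\times Q}$. Under a configuration $\phi\in\mathbb T^Q$, the signal-to-noise ratio is $p\|A\phi\|^2$, where $p$ is the normalized transmit power.

The single-antenna model of [1] has $r=1$, with $A$ the cascaded channel. Larger $r$ allows several antennas at one end of the link. Surfaces of different sizes are handled by zero padding. A direct path is one more column of $A$, since a common rotation of all phases has no effect.

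Our only assumption on the law of $A$ is $\mathbb E\ln(1+\|A\|)<\infty$. We write

$$W=\frac{A^*A}{\|A\|_F^2},\qquad g(\phi)=\phi^*W\phi,\qquad g(\mathcal C)=\max_{\phi\in\mathcal C}g(\phi).$$

### B. Downlink Rate Regret

The controller stores a set $\mathcal C\subset\mathbb T^Q$ of at most $M$ classes and uses the best one for the current channel. This is the label that the classifier of [1] is trained to predict. The rate in nats is

$$R_p(\mathcal C)=\ln\big(1+p\|A\|_F^2\,g(\mathcal C)\big).$$

The classes are designed for a training law $P$ and deployed under an unknown law $P'$. As in minimax regret formulations of DRO [19], we compare with a designer who knows $P'$:

$$\operatorname{Reg}_M(\mathcal C,P')=\sup_{p>0}\ \sup_{\mathcal C'\subset\mathbb T^Q,\ |\mathcal C'|\le M}\mathbb E_{P'}\big[R_p(\mathcal C')-R_p(\mathcal C)\big].$$

The shift is measured by the relative entropy $D(P'\|P)$. In a federation, worker $n\in\{1,\dots,N\}$ has law $P_n$, and the training law is $P_\lambda=\sum_n\lambda_nP_n$ for a probability vector $\lambda$. Expectations without a subscript are under $P$.

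## III. Distributionally Robust Design of the Classes

Our design assigns weights to the reflecting elements. Let $\mathcal E=\{\Sigma\succeq0:\Sigma_{qq}\le1\text{ for all }q\}$. This convex set contains $\phi\phi^*$ for every $\phi\in\mathbb D^Q$.

**Lemma 1.** *The concave function $\mathbb E\ln\operatorname{tr}(W\Sigma)$ has a maximizer $\Sigma^\star$ in $\mathcal E$. Put $F=\operatorname{tr}(W\Sigma^\star)$. There is a probability vector $\mu$ such that*

$$\mathbb E\,\frac{g(h)}{F}\le\|h\|_\mu^2:=\sum_q\mu_q|h_q|^2\qquad\text{for all }h\in\mathbb C^Q.\tag{1}$$

If $\mu_q=0$, then column $q$ of $A$ vanishes almost surely, and we discard that element. For $z$ in the interior of $\mathbb D^Q$ and $\psi=(e^{\imath\vartheta_q})_q$, define

$$\Phi_\epsilon(z,\vartheta)=\mathbb E\ln\big(g(z)+g(\psi)+\epsilon F\big)+8\sum_q\mu_q\ln(1-|z_q|^2).$$

A point is *second-order stationary* if the gradient vanishes there and the Hessian is negative semidefinite. Every local maximizer qualifies.

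> **Algorithm 1: Three-class design**
>
> 1. Compute $\Sigma^\star$ and $\mu$ as in Lemma 1.
> 2. If $P$ has finite support, find any second-order stationary point $(z,\psi)$ of $\Phi_0$. Otherwise, take any limit point, as $\epsilon\downarrow0$, of second-order stationary points of $\Phi_\epsilon$.
> 3. Write $z_q=e^{\imath\alpha_q}\cos\beta_q$ and set $\phi_q^\pm=e^{\imath(\alpha_q\pm\beta_q)}$.
> 4. Output $\mathcal C_3=\{\phi^+,\phi^-,\psi\}$.

Step 3 converts amplitudes into phases. Since $z=(\phi^++\phi^-)/2$ and $g$ is convex,

$$g(z)\le\max\{g(\phi^+),g(\phi^-)\}.\tag{2}$$

For $P=P_\lambda$, the data enter both objectives through fixed averages of local terms. Each gradient therefore takes one exchange with the server, and the worker weights are never updated.

We now state the guarantees. Define

$$\rho_M(D)=\begin{cases}2D+2\ln(1+D),&M=1,\\ D+\ln(1+D),&M=2,\\ D+\ln(1+\min\{D,M\}),&M\ge3.\end{cases}$$

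**Theorem 1 (Regret law).** *There is a universal constant $c_0$ such that, for every $M\ge1$:*

*(a) For every $Q$, $r$ and $P$, there is a set $\mathcal C\subset\mathbb T^Q$ of at most $M$ classes with*

$$\operatorname{Reg}_M(\mathcal C,P')\le\rho_M\big(D(P'\|P)\big)+c_0\qquad\text{for all }P'.$$

*(b) For every $D\ge0$, there are $Q$, $r$ and $P$ for which every set $\mathcal C$ of at most $M$ classes admits a law $P'$ with $D(P'\|P)\le D$ and $\operatorname{Reg}_M(\mathcal C,P')\ge\rho_M(D)-c_0$.*

The set in (a) depends neither on $p$ nor on the size of the shift, so no ambiguity radius has to be tuned. The upper bounds rest on two comparisons of gains.

**Theorem 2 (Three classes).** *Every output of Algorithm 1 satisfies*

$$\mathbb E\,\frac{\operatorname{tr}(W\Sigma)}{g(\mathcal C_3)}\le144\qquad\text{for all }\Sigma\in\mathcal E.\tag{3}$$

*Consequently, $\operatorname{Reg}_M(\mathcal C_3,P')\le D(P'\|P)+\ln(1+144M)$ for all $P'$ and $M$.*

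**Theorem 3 (Tail bounds).** *There is a universal constant $c_1$ such that, for every $Q$, $r$ and $P$:*

*(a) Some $z\in\mathbb D^Q$ satisfies $P\big(g(\phi)>Kg(z)\big)\le c_1/K$ for all $\phi\in\mathbb D^Q$ and $K>0$.*

*(b) For every $M\ge2$, some $\mathcal C\subset\mathbb T^Q$ with $|\mathcal C|\le M$ satisfies $P\big(g(\mathcal C')>Kg(\mathcal C)\big)\le c_1/K$ for all $K>0$ and all $\mathcal C'\subset\mathbb D^Q$ with $|\mathcal C'|\le M$. For $M\ge3$, it can be chosen to contain $\mathcal C_3$.*

To apply Theorem 1 to a federation, let

$$I^\star=\max_\lambda\sum_n\lambda_nD(P_n\|P_\lambda)\le\ln N.$$

This is the largest mutual information between a worker's index and its channel. By the optimality conditions for channel capacity [20], a maximizing $\lambda$ has $D(P_n\|P_\lambda)\le I^\star$ for all $n$. Convexity of relative entropy extends this bound to mixtures, which gives the following.

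**Corollary 1.** *One set of at most $M$ classes has regret at most $\rho_M(I^\star)+c_0$ for every worker and every mixture of workers.*

The remaining proofs are in Appendices A–C.

## IV. Worked Examples

### A. Heterogeneous Line-of-Sight Workers

Let $Q=NM$, and let $f_1,\dots,f_Q\in\mathbb T^Q$ be the orthogonal Fourier steering vectors. Divide them equally among $N$ single-antenna workers. Each worker draws $A=f_j^*/Q$ uniformly from its own $M$ vectors, so $I^\star=\ln N$.

By Parseval's identity, the gains $|f_j^*\phi|^2/Q^2$ of any class sum to one. With $M$ shared classes, some worker therefore has mean gain at most $1/N$. Its own $M$ vectors would give it gain one. By Jensen's inequality its regret is at least

$$\sup_p\ \ln\frac{1+p}{1+p/N}=\ln N.$$

Thus the leading term of Corollary 1 for $M\ge2$ is already needed with one antenna.

### B. Maximizing the Average Rate

Let $M=1$ and $A=(1,1,-e^{\imath\eta},-e^{\imath\eta})$, with $\eta$ uniform. The training rate is $\mathbb E\ln(1+p|a-e^{\imath\eta}b|^2)$, where $a=\phi_1+\phi_2$ and $b=\phi_3+\phi_4$. The function $\zeta\mapsto\ln(1+p|\zeta|^2)$ is strictly subharmonic, so this rate is strictly increasing in $|a|$ and $|b|$.

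Every maximizer thus has $|a|=|b|=2$. This is the one-class instance of Appendix C, whose regret reaches $2D+2\ln(1+D)-O(1)$. In contrast, $\phi=(1,1,1,-1)$ always has gain $4$, and no configuration exceeds $16$. Its regret is at most $\ln4$ under every shift of finite relative entropy.

## V. Conclusions and Future Work

We have determined the worst-case rate cost of distribution shift for an RIS with any number of classes, up to an additive constant. We have not optimized that constant. Algorithm 1 needs only a concave program and a second-order stationary point, but we do not bound its number of communication rounds. Theorem 3 uses global maximizers, and an efficient version remains open. So do extensions to multi-stream links and to quantized phases at bounded transmit power.

## Appendix A: Proofs of Lemma 1 and Theorem 2

### Proof of Lemma 1

The integrand is at most $\ln Q$, so the objective is upper semicontinuous by Fatou's lemma. It equals zero at $\Sigma=I$. Hence a maximizer exists and $F>0$ almost surely.

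Fix $\Sigma\in\mathcal E$. For $0<t\le1/2$, the quantity

$$t^{-1}\ln\big(1-t+t\operatorname{tr}(W\Sigma)/F\big)$$

is at least $-2$, and its mean is nonpositive by optimality. As $t\downarrow0$ it increases to $\operatorname{tr}(W\Sigma)/F-1$. Therefore $\mathbb E[\operatorname{tr}(W\Sigma)/F]\le1$, with equality at $\Sigma^\star$.

Taking $\Sigma=I$ gives $\mathbb E[1/F]\le1$, so $H=\mathbb E[W/F]$ is finite. The program $\max_{\Sigma\in\mathcal E}\operatorname{tr}(H\Sigma)$ is strictly feasible and has value one. Semidefinite duality gives $\mu\ge0$ with $\sum_q\mu_q=1$ and $H\preceq\operatorname{diag}\mu$. This is (1). ∎

### Proof of Theorem 2

Put $G=g(z)+g(\psi)+\epsilon F$ and $V=\mathbb E[W/G]$. For $\epsilon>0$, the first two derivatives of $\ln G$ are dominated by a multiple of $1+1/F$. Hence $\Phi_\epsilon$ is twice continuously differentiable, and we may differentiate under the expectation. For finite support and $\epsilon=0$, the same holds wherever $\Phi_0$ is finite. The barrier ensures that a maximizer exists, so the algorithm is well defined.

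Fix a second-order stationary point and write $s_q=|z_q|^2$.

*Second-order condition.* For $x\in\mathbb R^Q$, put $v_q=\imath\psi_qx_q$ and $y_q=\psi_qx_q^2$. Along $\vartheta+tx$, the second derivative of $\ln G$ at $t=0$ is

$$\frac{2g(v)-2\operatorname{Re}\psi^*Wy}{G}-\frac{4(\operatorname{Re}\psi^*Wv)^2}{G^2}\ \ge\ \frac{2g(v)-2\operatorname{Re}\psi^*Wy}{G}-\frac{4g(v)g(\psi)}{G^2}.$$

The second derivatives along $z+tv$ and $z+\imath tv$ sum to

$$\frac{4g(v)}{G}-\frac{4|z^*Wv|^2}{G^2}\ \ge\ \frac{4g(v)g(\psi)}{G^2}.$$

Both estimates use the Cauchy–Schwarz inequality. When they are added, the terms containing $g(v)g(\psi)$ cancel. The barrier contributes $-32\sum_q\mu_qx_q^2(1-s_q)^{-2}$.

All three second derivatives of $\Phi_\epsilon$ are nonpositive, so

$$v^*Vv\le\sum_q\nu_qx_q^2,\qquad \nu_q=\operatorname{Re}\big(\bar\psi_q(V\psi)_q\big)+\frac{16\mu_q}{(1-s_q)^2}.$$

In particular, $\nu_q\ge0$. Every $h\in\mathbb C^Q$ can be written as $v+\imath v'$, where $v,v'$ arise from real vectors $x,x'$ with $x_q^2+x_q'^2=|h_q|^2$. Since $h^*Vh\le2v^*Vv+2v'^*Vv'$, we obtain $V\preceq2\operatorname{diag}\nu$. Thus

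$$\operatorname{tr}(V\Sigma)\le T:=2\sum_q\nu_q\qquad\text{for all }\Sigma\in\mathcal E.\tag{4}$$

*First-order condition.* Stationarity in $z$ gives $(Vz)_q=8\mu_qh_q$, where $h_q=z_q/(1-s_q)$. Let $S=\|h\|_\mu^2$. By $g(z)\le G$, (1) and (4),

$$8S=h^*Vz\le\mathbb E\sqrt{\frac{g(h)}F\cdot\frac FG}\le\sqrt{S\operatorname{tr}(V\Sigma^\star)}\le\sqrt{ST}.$$

Hence $S\le T/64$.

We also have $z^*Vz=8\sum_q\mu_qs_q/(1-s_q)$ and $\psi^*V\psi+z^*Vz\le1$. The identity

$$\frac1{(1-s)^2}=1+\frac s{1-s}+\frac s{(1-s)^2}$$

now gives

$$T=2\psi^*V\psi+32+4z^*Vz+32S\le36+T/2.$$

So $T\le72$.

*Conclusion.* By (4), and Fatou's lemma if a limit is taken, the point chosen in Step 2 satisfies

$$\mathbb E\,\frac{\operatorname{tr}(W\Sigma)}{g(z)+g(\psi)}\le72\qquad\text{for all }\Sigma\in\mathcal E.$$

The case $\Sigma=I$ shows that the denominator is positive almost surely. By (2), $g(z)+g(\psi)\le2g(\mathcal C_3)$, which proves (3).

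For the regret bound, write $\ln^+=\max\{\ln,0\}$ and note that

$$R_p(\mathcal C')-R_p(\mathcal C)\le\ln^+\frac{g(\mathcal C')}{g(\mathcal C)}.\tag{5}$$

We also use the Donsker–Varadhan inequality [21, Ch. 4]: for measurable $f\ge0$,

$$\mathbb E_{P'}f\le D(P'\|P)+\ln\mathbb E\,e^f.\tag{6}$$

Summing (3) over $\Sigma=\phi\phi^*$ with $\phi\in\mathcal C'$ gives $\mathbb E\max\{1,g(\mathcal C')/g(\mathcal C_3)\}\le1+144M$. Now apply (5) and (6). ∎

## Appendix B: Proof of Theorem 3

We write $\lesssim$ for inequality up to a universal factor. Tail bounds need only be proved for large $K$.

For a uniform angle $\theta$ and any $x,y\in\mathbb C^Q$,

$$\mathbb E_\theta\ln g(x+e^{\imath\theta}y)\ge\max\{\ln g(x),\ln g(y)\}.\tag{7}$$

Indeed, $\zeta\mapsto\ln\|Ax+\zeta Ay\|^2$ is subharmonic, and the left side of (7) is symmetric in $x$ and $y$.

### Part (a)

Let $U(z)=\mathbb E\ln g(z)$, which is upper semicontinuous. Give the coordinates of $z$ modulus $1/2$ and independent uniform phases. By (7), the average of $\ln g(z)$ is at least $\max_q\ln(W_{qq}/4)\ge-\ln(4Q)$. So $U$ is finite at some interior point of $\mathbb D^Q$.

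Define the convex barrier

$$B(z)=\sum_q\mu_q(1-|z_q|^2)^{-21},$$

and let $z$ maximize $U-B$ over the interior of $\mathbb D^Q$. Then $g(z)>0$ almost surely. Put $Y_h=g(h)/g(z)$. We compare $z$ with three random perturbations.

*Step 1: a rough tail bound.* For $\phi\in\mathbb D^Q$ and $0<t\le1/2$, consider $(1-t)z+te^{\imath\theta}\phi/2$. By convexity, this raises $B$ by at most $(4/3)^{21}t$. By (7), the mean change of $U$ is at least $2\ln(1-t)+\mathbb E\ln^+(t^2Y_\phi/4)$. Optimality gives $\mathbb E\ln^+(t^2Y_\phi/4)\lesssim t$, and hence

$$P(Y_\phi>K)\lesssim K^{-1/2}.\tag{8}$$

For any $h\ne0$, factor

$$Y_h=\frac{g(h)}F\cdot\frac F{g(\mathcal C_3)}\cdot\frac{g(\mathcal C_3)}{g(z)}.$$

Apply (1), (3) and (8) to the three factors, at thresholds $K^{1/4}\|h\|_\mu^2$, $K^{1/4}$ and $K^{1/2}$. This yields

$$P\big(Y_h>K\|h\|_\mu^2\big)\lesssim K^{-1/4}.\tag{9}$$

*Step 2: elements near saturation have little weight.* For $\delta>0$, let $J_\delta=\{q:1-|z_q|<\delta\}$ and $m=\mu(J_\delta)$. Suppose $m>0$. Let $h$ agree with $z$ on $J_\delta$ and vanish elsewhere, so that $\|h\|_\mu^2\le m$. Put $\sigma=m^{1/8}/2$ and

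$$z'=\frac{z-h+\sigma e^{\imath\theta}z}{1+\sigma}.$$

Outside $J_\delta$ we have $|z_q'|\le|z_q|$, and on $J_\delta$ we have $|z_q'|\le1/3$. Therefore

$$B(z)-B(z')\ge m\big[(2\delta)^{-21}-(9/8)^{21}\big].$$

By (7),

$$\mathbb E_\theta\ln g(z')\ge\max\{\ln g(z-h),\ \ln g(z)+2\ln\sigma\}-2\sigma.$$

If $Y_h\le\sigma^2$, the triangle inequality gives $\ln g(z-h)\ge\ln g(z)-4\sigma$. By (9), the opposite event has probability $\lesssim(m/\sigma^2)^{1/4}\lesssim m^{3/16}$. Thus

$$U(z)-\mathbb E_\theta U(z')\le6\sigma+2\ln(1/\sigma)\,P(Y_h>\sigma^2)\lesssim m^{1/8}.$$

Optimality now gives $m\delta^{-21}\lesssim m^{1/8}$. Solving for $m$, and then summing over dyadic $\delta$, we find

$$\mu(J_\delta)\lesssim\delta^{24},\qquad\sum_q\mu_q(1-|z_q|)^{-23}\lesssim1.\tag{10}$$

*Step 3: the sharp tail bound.* Let $\phi\in\mathbb D^Q$ and $0<t\le1$. Split $\phi=\phi'+\phi''$, where $\phi''$ is the part supported on $J_{2t}$.

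Along the segment from $z$ to $z+te^{\imath\theta}\phi'$, coordinate $q$ stays at distance at least $(1-|z_q|)/2$ from the unit circle. The Hessian of $(1-|\zeta|^2)^{-21}$ has norm $\lesssim(1-|\zeta|)^{-23}$, and the linear Taylor term averages to zero over $\theta$. By (10), the mean increase of $B$ is therefore $\lesssim t^2$.

Optimality and (7) give $\mathbb E\ln^+(t^2Y_{\phi'})\lesssim t^2$, so

$$P(Y_{\phi'}>e/t^2)\lesssim t^2.$$

By (10), $\|\phi''\|_\mu^2\lesssim t^{24}$, so (9) gives $P(Y_{\phi''}>1)\lesssim t^6$. Since $Y_\phi\le2Y_{\phi'}+2Y_{\phi''}$, we conclude that $P(Y_\phi>8/t^2)\lesssim t^2$. This proves (a).

### Part (b)

For $M=2$, split the point from (a) into two classes by (2), and take a union bound over $\mathcal C'$. For $3\le M\le5$, use (3) and Markov's inequality. Assume now that $M\ge6$.

*One stage.* Given a law and an integer $m$, choose $\Sigma_1,\dots,\Sigma_m\in\mathcal E$ to maximize $\mathbb E\ln F_m$, where $F_m=\max_i\operatorname{tr}(W\Sigma_i)$. A maximizer exists as in Lemma 1. Partition the channel states into $m$ cells according to the first maximizing index.

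Some cell $i$ has probability at most $1/m$. Replace its matrix by $(1-t)\Sigma_i+t\phi\phi^*$, where $\phi\in\mathbb D^Q$ and $0<t\le1/2$. The new maximum is at least $F_m$ outside that cell, at least $(1-t)F_m$ inside it, and at least $tg(\phi)$ everywhere. By optimality,

$$\mathbb E\ln^+\frac{tg(\phi)}{F_m}\le-\frac{\ln(1-t)}m\le\frac{2t}m.$$

Taking $t=e/K$ gives

$$P\big(g(\phi)>KF_m\big)\le\frac{2e}{mK}\qquad(K\ge2e).\tag{11}$$

Apply Theorem 2 to the conditional law on each cell of positive probability. The union $\mathcal A$ of the outputs has at most $3m$ classes and satisfies $\mathbb E[F_m/g(\mathcal A)]\le144$. Call a state *unserved* if $F_m>576\,g(\mathcal A)$. The unserved states have probability at most $1/4$.

*Recursion.* Let $m=2^\ell$ be the largest power of two with $6m\le M$. At stage $j=0,\dots,\ell-1$, run the construction with $m2^{-j}$ cells on the conditional law of the states still unserved. These states have probability at most $4^{-j}$. Stop if that probability is zero.

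Add three classes from Theorem 2 for the conditional law of the states left at the end. Finally, add $\mathcal C_3$ for $P$ itself. The union $\mathcal C$ has at most $3(2m-2)+6=6m$ classes.

For $K\ge1152e$, use (11) on the states served at each stage and (3) on those left at the end:

$$P\big(g(\phi)>Kg(\mathcal C)\big)\le\sum_{j<\ell}4^{-j}\frac{1152e}{m2^{-j}K}+4^{-\ell}\frac{144}K\lesssim\frac1{mK}.$$

Since $M<12m$, a union bound over $\phi\in\mathcal C'$ completes the proof. ∎

## Appendix C: Proof of Theorem 1

### Upper bounds

Write $D=D(P'\|P)$. Suppose that $X\ge0$ satisfies $P(X>K)\le b/K$ for all $K>0$, where $b\ge1$. Integrating the tail gives $\mathbb E\max\{1,X/b\}^\beta\le1/(1-\beta)$ for $0<\beta<1$. Apply (6) to $\beta\ln^+(X/b)$ with $\beta=(D+1)/(D+2)$. Then

$$\mathbb E_{P'}\ln^+X\le D+\ln(D+2)+2+\ln b.\tag{12}$$

For $M\ge2$, Theorem 3(b), (5) and (12) give regret at most $D+\ln(1+D)+O(1)$. For $M\ge3$, the same set contains $\mathcal C_3$, so its regret is also at most $D+\ln(1+144M)$. The smaller of these two bounds is at most $\rho_M(D)+O(1)$.

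For $M=1$, let $\phi_0$ maximize $U=\mathbb E\ln g$ over $\mathbb D^Q$. The function $U$ is subharmonic in each coordinate, so the maximum principle lets us take $\phi_0\in\mathbb T^Q$. Comparing with $(\phi_0+te^{\imath\theta}\phi)/(1+t)$ and using (7) gives

$$\mathbb E\ln^+\big(t^2g(\phi)/g(\phi_0)\big)\le2t\qquad(t>0).$$

Hence $X=\sqrt{g(\phi)/g(\phi_0)}$ satisfies $P(X>K)\le2\sqrt e/K$. By (5) and (12), the regret is at most $2D+2\ln(1+D)+O(1)$.

### Lower bounds

Regret is nonnegative, so we may assume that $D$ exceeds a large universal constant. Only ratios of gains matter here, and we use unnormalized gains $g(\phi)=\|A\phi\|^2$.

Let $c=1/100$, and let $L$ be an integer with $1\le L\le D$. Choose a set $\mathcal K$ of $L$ consecutive integers whose mean $\bar k$ satisfies

$$D+\ln(cL)-1\le\bar k\le D+\ln(cL).$$

Then $\mathcal K\subset[1,3D]$. Given $\mathcal C$, suppose we find a competitor $\mathcal C'$ and disjoint events $E_k$, $k\in\mathcal K$, such that

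$$P(E_k)\ge ce^{-k},\qquad \frac{g(\mathcal C')}{g(\mathcal C)}\ge ce^{\gamma k}\ \text{ on }E_k.\tag{13}$$

The law $P'=L^{-1}\sum_kP(\cdot\mid E_k)$ has $D(P'\|P)\le\bar k-\ln(cL)\le D$. Letting $p\to\infty$ and using Fatou's lemma gives

$$\operatorname{Reg}_M(\mathcal C,P')\ge\gamma\bar k+\ln c\ge\gamma(D+\ln L)-O(1).$$

It remains to establish (13) in three cases.

*One class: $\gamma=2$ and $L=\lfloor D\rfloor$.* Let $A=(1,-e^{\imath\eta})$ with $\eta$ uniform. For $\mathcal C=\{\phi\}$, define $x\in(-\pi,\pi]$ by $e^{\imath x}=e^{\imath\eta}\phi_2/\phi_1$. Then $x$ is uniform and $g(\phi)\le x^2$. The competitor $(\phi_1,-\phi_2)$ has gain at least $2$ when $|x|\le1$. The events $E_k=\{e^{-k-1}<|x|\le e^{-k}\}$ satisfy (13).

*Two classes: $\gamma=1$ and $L=\lfloor D\rfloor$.* Take $Q\ge4e^{2D}$. Let $A\phi=\phi_q-e^{\imath\eta}\phi_{q'}$, where $(q,q')$ is a uniform pair of distinct elements and $\eta$ is an independent uniform angle.

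Given $\mathcal C=\{\phi,\psi\}$, put $\omega_q=\psi_q/\phi_q$ and $e^{\imath x}=e^{\imath\eta}\phi_{q'}/\phi_q$. The angle $x$ is uniform and independent of the pair, and

$$g(\mathcal C)\le\big(|x|+|\omega_q-\omega_{q'}|\big)^2.$$

Order the elements by $\arg\omega_q\in[0,2\pi)$ and give them alternating signs. The competitor is $\phi$ multiplied entrywise by these signs. Its gain is at least $2$ whenever $q,q'$ have opposite signs and $|x|\le1$.

For $k\in\mathcal K$, let $s=e^{-k/2}$, and divide $[0,2\pi)$ into $n=\lceil1/s\rceil$ equal intervals. An interval containing $Q_i$ of the arguments contains at least $(Q_i^2-1)/2$ ordered pairs of opposite signs. The total number of such pairs is at least

$$\tfrac12(Q^2/n-n)\ge Q^2/(4n).$$

Let $E_k$ be the event that $(q,q')$ is one of these pairs and $e^{-1/2}s<|x|\le s$. These events are disjoint, and

$$P(E_k)\ge\frac s8\cdot\frac{(1-e^{-1/2})s}{\pi}\ge ce^{-k}.$$

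On $E_k$ we have $g(\mathcal C)\le(1+2\pi)^2e^{-k}$. Thus (13) holds.

*Three or more classes: $\gamma=1$ and $L=\min\{\lfloor D\rfloor,M\}$.* Take $r=Q\ge M^2e^{3D}$. Let $\xi_1,\dots,\xi_Q$ be independent, each equal to $e^k$ with probability $e^{-k}/M$ for $k\in\mathcal K$, and zero otherwise. Then $\mathbb E\xi_j=L/M\le1$ and $P(\xi_j\ne0)\le1/M$. Summing geometric series gives, for $y>0$,

$$P(\xi_j>y)\le\frac2{My},\qquad\mathbb E\big[\xi_j^2\mathbf 1_{\{\xi_j\le y\}}\big]\le\frac{2y}M.\tag{14}$$

Let row $j$ of $A$ be $\sqrt{1+\xi_j}\,f_j^*/Q$, where $f_1,\dots,f_Q\in\mathbb T^Q$ are the Fourier vectors. For $\phi\in\mathbb T^Q$,

$$g(\phi)=1+\sum_jw_j(\phi)\xi_j,\qquad w_j(\phi)=\frac{|f_j^*\phi|^2}{Q^2},\qquad\sum_jw_j(\phi)=1.$$

Given $\mathcal C$, let $J$ consist of the $M$ indices with the smallest values of $\sum_{\phi\in\mathcal C}w_j(\phi)$. These values sum to at most $M^2/Q$. Hence the indices in $J$ contribute at most one to the gain of each class in $\mathcal C$.

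Fix $\phi\in\mathcal C$ and consider the terms $w_j(\phi)\xi_j$ with $j\notin J$. By (14), the probability that any of them exceeds $16$ is at most $1/(8M)$. The sum of those not exceeding $16$ has mean at most one and variance at most $32/M$. By Chebyshev's inequality, it exceeds $17$ with probability at most $1/(8M)$.

A union bound over $\mathcal C$ gives an event $E$ of probability at least $3/4$, independent of $(\xi_j)_{j\in J}$, on which $g(\mathcal C)\le19$. Take

$$\mathcal C'=\{f_j:j\in J\},\qquad E_k=E\cap\Big\{\max_{j\in J}\xi_j=e^k\Big\}.$$

Then $P(E_k)\ge\tfrac34e^{-k}(1-1/M)^{M-1}\ge ce^{-k}$, and the gain ratio on $E_k$ is at least $e^k/19$. This proves (13) and the theorem. ∎

## References

[1] C. Ben Issaid, S. Samarakoon, M. Bennis, and H. V. Poor, "Federated distributionally robust optimization for phase configuration of RISs," arXiv:2108.09026, 2021.

[2] Y. Deng, M. M. Kamani, and M. Mahdavi, "Distributionally robust federated averaging," in *Proc. NeurIPS*, 2020.

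[3] Z. Guo and T. Yang, "Communication-efficient federated group distributionally robust optimization," arXiv:2410.06369, 2024.

[4] H. Bai, J. Sun, S. Yang, B. Xue, and L. Zhang, "Communication-efficient agnostic federated learning via faster convergence and compression," arXiv:2609.36610, 2026.

[5] Q.-U.-A. Nadeem, A. Kammoun, A. Chaaban, M. Debbah, and M.-S. Alouini, "Asymptotic max-min SINR analysis of reconfigurable intelligent surface assisted MISO systems," arXiv:1903.08127, 2019.

[6] R. Xiong *et al.*, "Fair beam allocations through reconfigurable intelligent surfaces," arXiv:2310.15911, 2023.

[7] H. X. Cordova, "Sharp minimum-rate guarantees for power-based discrete RIS design," arXiv:2611.07548, 2026.

[8] Z.-Q. Luo, N. D. Sidiropoulos, P. Tseng, and S. Zhang, "Approximation bounds for quadratic optimization with homogeneous quadratic constraints," *SIAM J. Optim.*, vol. 18, 2007.

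[9] S. X. Wu, W.-K. Ma, and A. M.-C. So, "Physical-layer multicasting by stochastic transmit beamforming and Alamouti space-time coding," *IEEE Trans. Signal Process.*, vol. 61, 2013.

[10] K. Ball, "The complex plank problem," *Bull. London Math. Soc.*, vol. 33, 2001.

[11] O. Ortega-Moreno, "The complex plank problem, revisited," arXiv:2111.03961, 2021.

[12] A. Glazyrin, R. Karasev, and A. Polyanskii, "Extensions of polynomial plank covering theorems," arXiv:2211.10886, 2022.

[13] R. Bell and T. M. Cover, "Game-theoretic optimal portfolios," *Management Sci.*, vol. 34, 1988.

[14] A. R. Barron and T. M. Cover, "A bound on the financial value of information," *IEEE Trans. Inf. Theory*, vol. 34, 1988.

[15] F. L. Nazarov, "The Bang solution of the coefficient problem," *St. Petersburg Math. J.*, vol. 9, 1998.

[16] G. Pisier, "Grothendieck's theorem, past and present," *Bull. Amer. Math. Soc.*, vol. 49, 2012.

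[17] S. Mei, T. Misiakiewicz, A. Montanari, and R. I. Oliveira, "Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality," in *Proc. COLT*, 2017.

[18] Z. Jiang, K. Munagala, and K. Wang, "Approximately stable committee selection," in *Proc. STOC*, 2020.

[19] A. Agarwal and T. Zhang, "Minimax regret optimization for robust machine learning under distribution shift," in *Proc. COLT*, 2022.

[20] J. H. B. Kemperman, "On the Shannon capacity of an arbitrary channel," *Indag. Math.*, 1974.

[21] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.
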